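# A gap-free residual bound and order-optimal conditioning for tuned preconditioners in Newton eigensolvers

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Tuned preconditioners accelerate the projected Newton method for the $j$-th leftmost eigenpair of a symmetric positive definite (SPD) matrix. They are built from $m$ rough eigenvectors with relative residual $\tau$. Bergamaschi and Martínez proved that $m-j$ of these are approximate eigenvectors of the preconditioned Jacobian. Their residual bound grows like $\tau\xi$, where $1/\xi$ is the relative gap between $\lambda_j$ and $\lambda_{j+1}$. Under their hypotheses we remove the factor $\xi$ and find the best constant as $\tau\to0$.

We then assume also that the vectors are orthonormal and that $m\tau\le g/10$, where $g$ is the relative distance from the shift to $\lambda_{m+1}$. For SPD tuned preconditioners that satisfy an angle condition, or are tuned on all $m$ vectors, we bound the condition number. We also locate the eigenvalues below an explicit threshold, with a relative error of second order in $\tau$.

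Finally, we tune a scaled initial preconditioner, of relative condition number $\kappa_0$, to the Jacobian itself. Near convergence this gives a condition number $O(\kappa_0(1/g+m\tau^2\xi/g^2))$. For $\kappa_0\ge3$, $g\le1/2$ and $\xi\ge2/g$, no SPD preconditioner determined by the same data does better in the worst case, up to an absolute factor.

**Keywords:** eigenvalues, SPD matrix, Newton method, tuned preconditioner, clustered eigenvalues, condition number.

## 1. INTRODUCTION

Structural dynamics, electronic structure theory and graph analysis all require a few of the smallest eigenvalues of a large SPD matrix $A$. Newton and Jacobi–Davidson solvers spend most of their time on a correction equation with a projected Jacobian $J$. This equation becomes ill conditioned when the wanted eigenvalue $\lambda_j$ is close to $\lambda_{j+1}$.

Bergamaschi and Martínez [1] precondition it with rough eigenvectors $\tilde v_1,\dots,\tilde v_m$ supplied by the DACG gradient method. Following [2, 3], they choose $\hat P$ so that $\hat PA\tilde v_s=\tilde v_s$ for $j<s\le m$. Let $P$ be the projected preconditioner, $\theta$ the current Rayleigh quotient, $\gamma_s=1-\theta/\lambda_s$ and $\xi=\lambda_{j+1}/(\lambda_{j+1}-\lambda_j)$. Their main result [1, Theorem 3.1] is

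$$\|PJ\tilde v_s-\gamma_s\tilde v_s\|\le\tau\Big[5\xi+\lambda_{j+1}\|\hat P\|\big((11+5\tau)\xi+3\big)\Big].\tag{1}$$

Their generalized tuning [4] imposes $\hat PA\tilde v_s=c_s\tilde v_s$ instead, in order to move the values $\gamma_s$ towards one.

Bound (1) deteriorates for clustered eigenvalues. Since $PJ$ is in general not normal, (1) alone does not locate eigenvalues. It also gives no condition number. In this paper we address these three points.

- Theorem 3.1 replaces the right-hand side of (1) by at most $2\tau(1+\theta^2\|\hat P\|^2)^{1/2}$. It needs no additional hypothesis and also covers generalized tuning.
- Theorem 4.1 bounds the actual eigenvalues and the condition number for SPD tuned preconditioners. It assumes orthonormal vectors and $m\tau\le g/10$, where $g=\gamma_{m+1}$. Its finer parts also need an angle condition or tuning on all $m$ vectors.
- Under the same assumptions on the vectors, Theorem 5.1 shows that tuning a scaled initial preconditioner to $J$ gives exact unit eigenvalues. Near convergence, $\xi$ then enters the condition number bound only through $\tau^2\xi$. Theorem 5.2 gives a matching worst-case lower bound for all SPD preconditioners built from the same data, when $\kappa_0\ge3$, $g\le1/2$ and $\xi\ge2/g$.

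For linear systems, inexact spectral information has been studied by perturbation expansions [5, 6]. The earlier estimate closest to our condition number bounds is due to Kahl and Rittich [7, Proposition 4.3]. It concerns unpreconditioned deflation with a subspace at angle $\varphi$ from the exact one, and bounds the condition number by $(\sqrt{\lambda_n/\lambda_{m+1}}+\sqrt{\lambda_n/\lambda_1}\,\sin\varphi)^2$. Our constant $K$ below has the same form. Huang [8] projects clustered Ritz vectors out of the correction equation and obtains angle-based bounds involving $\lambda_n$. Here the correction equation is unchanged, the hypotheses concern residuals, and $\lambda_n$ does not enter the condition number bounds.

Section 2 fixes the setting and Section 3 proves the residual bound. Section 4 treats eigenvalues, and Section 5 treats optimal conditioning. Section 6 comments on implementation and Section 7 concludes.

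## 2. THE CORRECTION EQUATION AND TUNED PRECONDITIONERS

Let $A$ have eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Fix $1\le j<m<n$. As in [1], arithmetic is exact and $v_1,\dots,v_{j-1}$ are known exactly. The Newton iterate $u$ is a unit vector orthogonal to them. Put

$$\theta=u^\top Au,\qquad r=Au-\theta u,\qquad Q=[v_1\ \cdots\ v_{j-1}\ u],\qquad \Pi=I-QQ^\top .$$

The correction equation is $Jx=-r$ with $x\in Q^\perp$, where $J=\Pi(A-\theta I)\Pi$. A preconditioner $\hat P$ is applied as $P=\Pi\hat P\Pi$.

### Assumptions and notation

**Notation.** The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the Loewner order, and $^+$ is the pseudoinverse. The orthogonal projector onto a subspace $\mathcal S$ is $\Pi_{\mathcal S}$. The ratio of the largest to the smallest positive eigenvalue is $\kappa(\cdot)$. We write

$$V=[\tilde v_1\cdots\tilde v_m],\qquad V_j=[\tilde v_{j+1}\cdots\tilde v_m],\qquad e_s=A\tilde v_s-\lambda_s\tilde v_s,$$

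$$\delta=\theta-\lambda_j\ge0,\qquad g=\gamma_{m+1},\qquad \zeta=\frac{\lambda_{j+1}}{\lambda_{j+1}+\lambda_j-2\theta}.$$

Note that $\zeta=\xi$ if $u=v_j$, and that $\xi\le\zeta\le2\xi$ once $\delta\le(\lambda_{j+1}-\lambda_j)/4$.

**Assumptions.** Let $\tau>0$.

- **(A.1)** $\|\tilde v_s\|=1$ and $\|e_s\|\le\tau\lambda_s$ for $1\le s\le m$, and $\|r\|\le\tau\lambda_j$.
- **(A.2)** $\theta-\lambda_j<\lambda_{j+1}-\theta$. This implies $\gamma_s>1/(2\xi)$ for $s>j$.
- **(A.3)** $V^\top V=I$ and $m\tau\le g/10$.

The first two are hypotheses of [1]. The third is used only from Section 4 on. It requires no gap between $\lambda_m$ and $\lambda_{m+1}$, and the DACG stage produces orthonormal vectors.

We recall a standard property of the block symmetric rank-one update; see [3, 9] for related definiteness results.

**Lemma 2.1.** Let $0\prec P_0\prec G^{-1}$ and let $Z$ have full column rank. Then

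$$T(P_0,G,Z)=P_0-W(W^\top GZ)^{-1}W^\top,\qquad W=P_0GZ-Z,\tag{2}$$

is well defined, $TGZ=Z$, and $P_0\preceq T\preceq G^{-1}$.

*Proof.* Put $D=G^{-1}-P_0\succ0$. Then $W=-DGZ$, so $W^\top GZ\prec0$. Moreover $T=P_0+D^{1/2}\Pi_{\mathcal S}D^{1/2}$ with $\mathcal S=\operatorname{range}(D^{1/2}GZ)$, and both claims follow. ∎

The preconditioner of [1] is $T(\hat P_0,A,V_j)$, where $\hat P_0$ is an SPD approximate inverse of $A$. We put $\kappa_0=\kappa(\hat P_0A)$. We call $\hat P_0$ *scaled* if $\lambda_{\max}(\hat P_0A)=1/(1+\tau)$. In that case

$$\alpha_0A^{-1}\preceq\hat P_0\preceq(1+\tau)^{-1}A^{-1},\qquad \alpha_0=\frac1{(1+\tau)\kappa_0}.\tag{3}$$

## 3. A GAP-FREE RESIDUAL BOUND

The factor $\xi$ enters (1) through an estimate of $\|Q^\top\tilde v_s\|$. Only the product $\gamma_s\|Q^\top\tilde v_s\|$ is needed, and this product is small whatever the gap.

**Lemma 3.1.** With $B=\sum_{i\ge j}(\lambda_i-\theta)v_iv_i^\top$ we have

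$$J=B-(ur^\top+ru^\top),\qquad \|ur^\top+ru^\top\|=\|r\|.\tag{4}$$

If (A.1) holds, $j<s\le m$ and $\theta\le\lambda_s$, then $f_s=J\tilde v_s-\gamma_sA\tilde v_s$ satisfies

$$\|f_s\|\le\tau\theta+\|r\|,\qquad \gamma_s\|Q^\top\tilde v_s\|\le\tau+\|r\|/\lambda_s.\tag{5}$$

*Proof.* We have $J=(I-uu^\top)B(I-uu^\top)$, $Bu=r$ and $u^\top r=0$. This gives (4).

Put $a_i=v_i^\top\tilde v_s$, so that $v_i^\top e_s=(\lambda_i-\lambda_s)a_i$. For $i<j$ we have $\lambda_i\le\theta\le\lambda_s$, hence

$$\gamma_s|a_i|\le|v_i^\top e_s|/\lambda_s.\tag{6}$$

The component of $(B-\gamma_sA)\tilde v_s$ along $v_i$ is $(\theta/\lambda_s)v_i^\top e_s$ if $i\ge j$, and $-\gamma_s\lambda_ia_i$ if $i<j$. By (6), its modulus is at most $(\theta/\lambda_s)|v_i^\top e_s|$ in both cases. Hence $\|(B-\gamma_sA)\tilde v_s\|\le\tau\theta$, and (4) gives the first bound.

Evaluating $u^\top A\tilde v_s$ in two ways gives

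$$\gamma_s\,u^\top\tilde v_s=(r^\top\tilde v_s-u^\top e_s)/\lambda_s.\tag{7}$$

Together with (6), this yields $\gamma_s\|Q^\top\tilde v_s\|\le(\|Q^\top e_s\|+\|r\|)/\lambda_s$, which implies the second bound. ∎

**Theorem 3.1.** Assume (A.1), $j<s\le m$ and $\theta\le\lambda_s$. Let $\hat P$ be any matrix with $\hat PA\tilde v_s=c\,\tilde v_s$. Then

$$\|PJ\tilde v_s-c\gamma_s\tilde v_s\|\le\tau\sqrt{(\theta+\lambda_j)^2\|\hat P\|^2+c^2\Big(1+\frac{\lambda_j}{\lambda_s}\Big)^2}.\tag{8}$$

The constant is optimal for $c=1$ in the following sense. For all $0<\lambda_1<\lambda_2$ and $L\ge1/\lambda_2$, there are examples with $j=1$, $s=2$ and symmetric $\hat P$ such that, as $\tau\to0$, $\|\hat P\|\to L$ and the ratio of the two sides of (8) tends to $1$. With SPD $\hat P$, a limiting ratio of at least $1/2$ is attained.

*Proof.* Since $\Pi J=J$, we have $PJ\tilde v_s=\Pi\hat P(\gamma_sA\tilde v_s+f_s)$. Therefore

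$$PJ\tilde v_s-c\gamma_s\tilde v_s=\Pi\hat Pf_s-c\gamma_sQQ^\top\tilde v_s.\tag{9}$$

The two terms on the right are orthogonal, so (5) and (A.1) give (8).

For optimality take $n=3$, $m=2$ and

$$u=\tilde v_1=\cos a\,v_1+\sin a\,v_2,\qquad \tilde v_2=\sin b\,v_1+\cos b\,v_2,$$

where $(\lambda_2-\lambda_1)\sin a=\tau\lambda_1$ and $(\lambda_2-\lambda_1)\sin b=\tau\lambda_2$. For small $\tau$, (A.1) and (A.2) hold. Also $e_2=-\tau\lambda_2v_1$ and $r=\tau\lambda_1v_2+O(\tau^2)$. By (4) and (7),

$$f_2=-2\tau\lambda_1v_1+O(\tau^2),\qquad \gamma_2u^\top\tilde v_2=\tau(1+\lambda_1/\lambda_2)+O(\tau^2).$$

Define

$$F=I-\frac{\tilde v_2\tilde v_2^\top A}{\tilde v_2^\top A\tilde v_2},\qquad N=L(v_1v_3^\top+v_3v_1^\top),\qquad \hat P=\frac{\tilde v_2\tilde v_2^\top}{\tilde v_2^\top A\tilde v_2}+FNF^\top .$$

Then $\hat PA\tilde v_2=\tilde v_2$ and $\hat P\to\lambda_2^{-1}v_2v_2^\top+N$. Hence $\|\hat P\|\to L$ and $\|\Pi\hat Pf_2\|/\tau\to2\lambda_1L$, and (9) shows that the ratio tends to $1$.

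The choice $N=\frac L2(v_1+v_3)(v_1+v_3)^\top+\tau I$ makes $\hat P$ SPD. It gives $\|\hat P\|\to L$ and $\|\Pi\hat Pf_2\|/\tau\to\lambda_1L$, which proves the last claim. ∎

**Remark 3.1.** Under (A.1) and (A.2), bound (8) with $c=1$ is at most $2\tau(1+\lambda_{j+1}\|\hat P\|)$. It is therefore smaller than (1) by a factor of at least $2.5\,\xi$. For the matrix FINAN512 with $j=16$ [1, Table VII], this factor exceeds $10^5$.

## 4. EIGENVALUES OF THE PRECONDITIONED JACOBIAN

Assumptions (A.1)–(A.3) hold throughout this section. In particular $\tau\le1/20$. We work with

$$H=A^{-1/2}JA^{-1/2},$$

whose eigenvalues are $\nu_1\le\dots\le\nu_n$. Define

$$\mathcal K=A^{1/2}\operatorname{range}Q,\qquad \mathcal Y_j=A^{1/2}\operatorname{range}V_j,\qquad \omega=\|\Pi_{\mathcal K}\Pi_{\mathcal Y_j}\|.$$

Thus $\omega$ is the cosine of the smallest $A$-angle between the ranges of $Q$ and $V_j$. We also use the constants

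$$\eta=4\tau\sqrt m,\qquad h=g-5m\tau\ge g/2,$$

$$K_s=\Big(\frac1{\sqrt h}+\frac{\eta}{h\sqrt{\nu_s}}\Big)^2\quad(s>j),\qquad K=\Big(\frac1{\sqrt h}+\frac{\eta\sqrt\zeta}{h}\Big)^2\le\frac4g+\frac{128\,m\tau^2\zeta}{g^2}.\tag{10}$$

Three lemmas prepare the theorem. The first compares $\nu_s$ with $\gamma_s$. The positivity of $J$ on $Q^\perp$ contained in it is known from Notay [10].

**Lemma 4.1.** The matrix $H$ is positive semidefinite with kernel $\mathcal K$. For $s>j$,

$$\gamma_s-\delta/\lambda_s\le\nu_s\le(1+\delta/\lambda_j)\gamma_s,\qquad \delta/\lambda_j\le\min\{\tau,\,2\tau^2\xi\}.$$

In particular $\nu_{j+1}\ge1/\zeta$, $K_s\le K$, $\nu_n<1+\tau$, and

$$|\nu_s/\gamma_s-1|\le2\xi\delta/\lambda_j\le4\tau^2\xi^2.\tag{11}$$

*Proof.* On the invariant subspace $\operatorname{span}\{v_j,\dots,v_n\}=\operatorname{span}\{u\}\oplus Q^\perp$, the matrix $A$ has the form

$$\begin{bmatrix}\theta&r^\top\\ r&A_\perp\end{bmatrix}.$$

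Let $\sigma_{j+1}\le\dots\le\sigma_n$ be the eigenvalues of $A_\perp$. Interlacing gives $\sigma_s\le\lambda_s$, and comparing traces gives $\sum_{s>j}(\lambda_s-\sigma_s)=\delta$. Hence $\sigma_s\ge\lambda_s-\delta>\theta$ by (A.2). So $J=A_\perp-\theta I$ is SPD on $Q^\perp$, which proves the first claim.

The positive eigenvalues of $H$ are those of $C(A_\perp-\theta I)$, where $C$ is the compression of $A^{-1}$ to $Q^\perp$. Block inversion gives

$$C=A_\perp^{-1}+\rho A_\perp^{-1}rr^\top A_\perp^{-1},\qquad \rho=(\theta-r^\top A_\perp^{-1}r)^{-1}=u^\top A^{-1}u\le1/\lambda_j.$$

By Cauchy–Schwarz,

$$A_\perp^{-1}\preceq C\preceq(1+\rho\,r^\top A_\perp^{-1}r)A_\perp^{-1}=\rho\theta A_\perp^{-1}.$$

Thus $1-\theta/\sigma_s\le\nu_s\le(\theta/\lambda_j)(1-\theta/\sigma_s)$. The bounds on $\nu_s$ follow from $\lambda_s-\delta\le\sigma_s\le\lambda_s$.

Finally, $u^\top(A-\lambda_jI)(A-\lambda_{j+1}I)u\ge0$ is Temple's inequality $\delta(\lambda_{j+1}-\theta)\le\|r\|^2$. By (A.2), $\lambda_{j+1}-\theta$ exceeds both $\delta$ and $\lambda_j/(2\xi)$. With $\|r\|\le\tau\lambda_j$ this bounds $\delta$. The remaining statements follow by substitution. ∎

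We consider two configurations of an $H$-invariant space $\mathcal E$ and a subspace $\mathcal Y\subset\mathcal E$:

- **(I)** $\mathcal E=\mathbb R^n$ and $\mathcal Y=A^{1/2}\operatorname{range}V$.
- **(II)** $\mathcal E=\mathcal K^\perp$ and $\mathcal Y=(I-\Pi_{\mathcal K})\mathcal Y_j$, provided $\omega\le1/2$.

In both, $\mathcal Y^\perp$ is the orthogonal complement within $\mathcal E$. The blocks of $H$ on $\mathcal Y\oplus\mathcal Y^\perp$ are $H_{11},H_{12},H_{21},H_{22}$.

**Lemma 4.2.** Let $\psi(\lambda)=\max\{0,1-\theta/\lambda\}$, $x_s=\lambda_s^{-1/2}A^{1/2}\tilde v_s$ and $X=[x_1\cdots x_m]$. Then

$$\|Hx_s-\psi(\lambda_s)x_s\|\le3.1\,\tau\quad(1\le s\le m),\qquad \sigma_{\min}(X)^2\ge0.9,\tag{12}$$

and $\omega\le7\tau\xi\sqrt m$. In both configurations, $\|H_{21}\|\le\eta$ and $H_{22}\succeq hI$.

*Proof.* By (4),

$$H=\psi(A)-(\delta/\lambda_j)v_jv_j^\top-A^{-1/2}(ur^\top+ru^\top)A^{-1/2}.$$

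Since $u,r\in\operatorname{span}\{v_j,\dots,v_n\}$, we get $\|H-\psi(A)\|\le(\delta+\|r\|)/\lambda_j\le2\tau$.

For $\lambda<\lambda'$, checking the three possible positions of $\theta$ gives

$$0\le\psi(\lambda')-\psi(\lambda)\le\frac{\lambda'-\lambda}{\lambda'}\le\frac{\lambda'-\lambda}{\sqrt{\lambda\lambda'}}.$$

So the component of $(\psi(A)-\psi(\lambda_s)I)x_s$ along $v_i$ has modulus at most $|v_i^\top e_s|/\lambda_s$, and this vector has norm at most $\tau$. As $\|x_s\|^2\le1+\tau\le1.05$, the first part of (12) follows.

Since $V^\top V=I$, the numbers $b_{st}=\tilde v_s^\top e_t$ are symmetric in $s,t$. The entries of $X^\top X-I$ are $b_{st}/\sqrt{\lambda_s\lambda_t}$. Using $2/(\lambda_s\lambda_t)\le\lambda_s^{-2}+\lambda_t^{-2}$,

$$\|X^\top X-I\|_F^2\le\sum_t\|V^\top e_t\|^2/\lambda_t^2\le m\tau^2\le0.01.$$

This proves the second part of (12).

Let $X_j=[x_{j+1}\cdots x_m]$. Since $\Pi_{\mathcal K}H=0$, (12) gives $\gamma_s\|\Pi_{\mathcal K}x_s\|\le3.1\tau$ for $s>j$. Hence

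$$\omega\le\|\Pi_{\mathcal K}X_j\|_F/\sigma_{\min}(X_j)\le6.2\,\tau\xi\sqrt{m/0.9}\le7\tau\xi\sqrt m.$$

As a basis of $\mathcal Y$ take $Y=X$ in (I) and $Y=(I-\Pi_{\mathcal K})X_j$ in (II). Then $\sigma_{\min}(Y)^2\ge0.9\cdot\frac34>0.8^2$. Since $\Pi_{\mathcal K}$ commutes with $H$, we have $HY=Y\Gamma+R$. Here $\Gamma$ is diagonal with trace $\sum_{s=j+1}^m\gamma_s$, and each column of $R$ has norm at most $3.1\tau$. Therefore

$$\|H_{21}\|=\|(I-YY^+)RY^+\|\le\frac{3.1\,\tau\sqrt m}{0.8}\le\eta,$$

$$\operatorname{tr}H_{11}=\operatorname{tr}\Gamma+\operatorname{tr}(Y^+R)\le\sum_{s=j+1}^m\gamma_s+4m\tau.$$

The block $H_{22}$ has order $n-m$. By interlacing, its $i$-th smallest eigenvalue is at most $\nu_{m+i}$. We apply this for $i\ge2$, compare traces, and use $\nu_s\ge\gamma_s-\tau$:

$$\lambda_{\min}(H_{22})\ge\sum_{s=j+1}^{m+1}\nu_s-\operatorname{tr}H_{11}\ge g-m\tau-4m\tau=h.\qquad∎$$

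For $t>0$ let $M_t=\operatorname{diag}(I,tI)$ on $\mathcal Y\oplus\mathcal Y^\perp$. Denote the positive eigenvalues of $M_tH$ by $\nu_{j+1}(t)\le\dots\le\nu_n(t)$. Part (iii) below adapts the Schur complement technique for quadratic residual bounds [11].

**Lemma 4.3.** Let $0<\alpha\le1\le\beta$ and $s>j$. The following hold in both configurations.

(i) We have $y^\top H^+y\le K_s\|y\|^2$ on a subspace of $\mathcal Y^\perp$ of codimension at most $s-j-1$.

(ii) $\nu_{j+1}(\alpha)\ge(\zeta+K/\alpha)^{-1}$.

(iii) If $\nu_s<\alpha h$, then $\nu_s(\alpha)\ge(1-\varepsilon_s)\nu_s$ and $\nu_s(\beta)\le(1+\varepsilon_s)\nu_s$, where

$$\varepsilon_s=\frac{\eta^2}{(\alpha h-\nu_s)(h-\nu_s)}=\frac{16\,m\tau^2}{(\alpha h-\nu_s)(h-\nu_s)}.\tag{13}$$

*Proof.* (i) For $y\in\mathcal Y^\perp$ put $w=H_{22}^{-1}y$ and $f=H_{12}w$. Then $y=Hw-f$, $w^\top Hw\le\|y\|^2/h$ and $\|f\|\le\eta\|y\|/h$. Require $f$ to be orthogonal to the eigenvectors of $H$ numbered $j+1,\dots,s-1$. This imposes $s-j-1$ linear conditions on $y$. Under them,

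$$\|(H^+)^{1/2}y\|\le\|H^{1/2}w\|+\|f\|/\sqrt{\nu_s}\le\sqrt{K_s}\,\|y\|.$$

(ii) Let $z$ be a unit vector in the range of $H$. Write $x=H^{1/2}z=x'+x''$ with $x'\in\mathcal Y$ and $x''\in\mathcal Y^\perp$. By Lemma 4.1, part (i) with $s=j+1$, and Cauchy–Schwarz,

$$1=\|(H^+)^{1/2}x\|\le\sqrt\zeta\,\|x'\|+\sqrt K\,\|x''\|\le(\zeta+K/\alpha)^{1/2}(x^\top M_\alpha x)^{1/2}.$$

The minimum of $x^\top M_\alpha x$ over such $z$ is $\nu_{j+1}(\alpha)$.

(iii) Put $\nu=\nu_s$. Let $i$ be its position in the spectrum of $H$ on $\mathcal E$, so that $i=s$ in (I) and $i=s-j$ in (II). By Sylvester's law of inertia, the numbers of eigenvalues of $M_tH$ below, at and above $\mu$ are given by the inertia of $H-\mu M_t^{-1}$. For $\mu<th$, this matrix is congruent to the direct sum of $H_{22}-(\mu/t)I\succ0$ and

$$S_t(\mu)=H_{11}-\mu I-H_{12}\big(H_{22}-(\mu/t)I\big)^{-1}H_{21}.$$

In particular, $S_1(\nu)$ has at most $i-1$ negative eigenvalues and at least $i$ nonpositive ones.

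Let $\mu=(1-\varepsilon_s)\nu$, which we may suppose positive. Then

$$\big(H_{22}-\tfrac\mu\alpha I\big)^{-1}\preceq\big(H_{22}-\tfrac\nu\alpha I\big)^{-1}\preceq(H_{22}-\nu I)^{-1}+\frac{(1-\alpha)\nu}{(\alpha h-\nu)(h-\nu)}I.$$

Hence $S_\alpha(\mu)\succeq S_1(\nu)+(\nu-\mu-\varepsilon_s\nu)I=S_1(\nu)$. So at most $i-1$ eigenvalues of $M_\alpha H$ lie below $\mu$.

Now let $\mu=(1+\varepsilon_s)\nu$. We have $H-\mu M_\beta^{-1}\preceq H-\mu\operatorname{diag}(I,0)$. The Schur complement of the latter matrix satisfies

$$H_{11}-\mu I-H_{12}H_{22}^{-1}H_{21}\preceq S_1(\nu)+\Big(\frac{\eta^2\nu}{h(h-\nu)}-\varepsilon_s\nu\Big)I\preceq S_1(\nu).$$

So at least $i$ eigenvalues of $M_\beta H$ are at most $\mu$. ∎

We also use Kahan's residual theorem in the sharp form of Cao, Xie and Li [12]. Let $N$ and $\Gamma$ be symmetric and let $Y$ have full column rank. Then the eigenvalues of $\Gamma$ can be matched with distinctly indexed eigenvalues of $N$, each within distance $\|NY-Y\Gamma\|/\sigma_{\min}(Y)$.

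**Theorem 4.1.** Assume (A.1)–(A.3). Let $\hat P$ be symmetric, with $\hat PAV_j=V_j$ and $\alpha A^{-1}\preceq\hat P\preceq\beta A^{-1}$ for some $\alpha>0$. Then $PJ$ has real eigenvalues

$$0=\mu_1=\dots=\mu_j<\mu_{j+1}\le\dots\le\mu_n .$$

(a) There are distinct indices $i_{j+1},\dots,i_m$ with $|\mu_{i_s}-\gamma_s|\le4\tau\sqrt{\beta m}$.

Suppose further that either $\hat PAV=V$, in which case put $\omega_*=0$, or $\omega\le1/2$, in which case put $\omega_*=\omega$.

(b) For every $s>j$ with $\nu_s<\alpha h$,

$$(1-\omega_*^2)(1-\varepsilon_s)\le\frac{\mu_s}{\nu_s}\le\big(1+(\beta-1)\omega_*^2\big)(1+\varepsilon_s).$$

Here $\varepsilon_s$ is given by (13), $\omega_*^2\le49\,m\tau^2\xi^2$, and $\nu_s/\gamma_s$ satisfies (11).

(c) The condition number satisfies

$$\kappa(PJ)\le\frac{(1+\tau)\beta}{1-\omega_*^2}\Big(\zeta+\frac K\alpha\Big).$$

*Proof.* Put $M=A^{1/2}\hat PA^{1/2}$. Then $\alpha I\preceq M\preceq\beta I$, and $M$ is the identity on $\mathcal Y_j$. Hence $\alpha\le1\le\beta$. The matrix $PJ=\Pi\hat PJ$ has the same eigenvalues as $\hat PJ\Pi=\hat PJ$, which is similar to $MH$. So the $\mu_s$ are the eigenvalues of both $M^{1/2}HM^{1/2}$ and $H^{1/2}MH^{1/2}$. Lemma 4.1 gives the first claim.

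(a) For $j<s\le m$,

$$(M^{1/2}HM^{1/2}-\gamma_sI)x_s=M^{1/2}(H-\gamma_sI)x_s .$$

Apply [12] with $Y=X_j$. By (12), the distance is at most $3.1\tau\sqrt{\beta m/0.9}\le4\tau\sqrt{\beta m}$.

(b), (c) If $\hat PAV=V$, use configuration (I). The symmetric matrix $M$ is the identity on $\mathcal Y$, so $M_\alpha\preceq M\preceq M_\beta$.

If $\omega\le1/2$, use configuration (II). For the same reason,

$$\alpha I+(1-\alpha)\Pi_{\mathcal Y_j}\preceq M\preceq\beta I-(\beta-1)\Pi_{\mathcal Y_j}.$$

The compression of $\Pi_{\mathcal Y_j}$ to $\mathcal K^\perp$ has range $\mathcal Y$, and its nonzero eigenvalues are at least $1-\omega^2$. So the compression $M'$ of $M$ to $\mathcal K^\perp$ satisfies

$$(1-\omega^2)M_\alpha\preceq M'\preceq\big(1+(\beta-1)\omega^2\big)M_\beta .$$

Only $M'$ enters $H^{1/2}MH^{1/2}$. In both cases, monotonicity of eigenvalues therefore gives

$$(1-\omega_*^2)\,\nu_s(\alpha)\le\mu_s\le\big(1+(\beta-1)\omega_*^2\big)\nu_s(\beta).$$

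Lemma 4.3(iii) proves (b). Lemma 4.3(ii) and $\mu_n\le\beta\nu_n<\beta(1+\tau)$ prove (c). ∎

**Remark 4.1.** Part (b) identifies the smallest positive eigenvalues in their correct order. If $\gamma_s\le\alpha g/4$, then $\nu_s<\alpha h$ and $\varepsilon_s\le300\,m\tau^2/(\alpha g^2)$. The other contributions to $|\mu_s/\gamma_s-1|$ are of order $\beta m\tau^2\xi^2$. By comparison, (1) divided by $\gamma_{j+1}$ is at least $5\tau\xi^2$. With tuning on all of $V$, the only term involving $\xi$ is $2\xi\delta/\lambda_j$, and it vanishes as the Newton iteration converges.

**Remark 4.2.** With tuning on $V_j$ alone, a term of order $\tau^2\xi^2$ does occur. Take $n=3$, $j=1$, $m=2$ and $u=v_1$. Obtain $V$ by rotating $[v_1\ v_2]$ through an angle $b$ with $(\lambda_2-\lambda_1)\sin b=\tau\lambda_1$, and let $M=\alpha I+(1-\alpha)\Pi_{\mathcal Y_1}$. The positive eigenvalues of $PJ$ are then $\alpha\gamma_3$ and $(1-(1-\alpha)\omega^2)\gamma_2$, with $\omega^2\ge(\lambda_1/\lambda_2)^3\tau^2\xi^2$.

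**Remark 4.3.** For a scaled $\hat P_0$, Lemma 2.1 shows that the preconditioner of [1] admits $\alpha=\alpha_0$ and $\beta=1$. If $\omega\le1/2$, part (c) gives $\kappa(PJ)=O(\zeta+\kappa_0K)$, and $K\to1/g$ as $\tau\to0$. Without tuning the condition number can be $(\kappa_0-1)(\xi-1)$, as the case $\hat P_0=I$, $j=1$, $u=v_1$ shows. Tuning thus turns a product into a sum.

## 5. OPTIMAL CONDITIONING BY TUNING TO THE JACOBIAN

When Theorem 4.1(b) applies, tuning to $A$ leaves an eigenvalue near $\gamma_{j+1}\le1/\xi$, however small $\tau$ is. We therefore apply (2) to $J$. Making a preconditioner exact on a subspace for the system matrix is the usual limited-memory principle [13]. What we add is a bound for the whole spectrum in terms of $\tau$, and a proof of its optimality.

**Theorem 5.1.** Assume (A.1)–(A.3) and let $\hat P_0$ be scaled. Let $Z$ be a basis of $\operatorname{range}(\Pi V)$. Then

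$$P=T(\Pi\hat P_0\Pi,\;J,\;Z)$$

is well defined and SPD on $Q^\perp$. It satisfies $PJZ=Z$, so $1$ is an eigenvalue of $PJ$ of multiplicity at least $m-j$. The positive eigenvalues $\mu_{j+1}\le\dots\le\mu_n$ of $PJ$ satisfy

$$\frac1{(1+\tau)\kappa_0K_s}\le\mu_s\le1 .$$

Consequently

$$\kappa(PJ)\le(1+\tau)\kappa_0K\le135\,\kappa_0\Big(\frac1g+\frac{m\tau^2\zeta}{g^2}\Big).\tag{14}$$

*Proof.* Regard $J$, $P$ and $P_0=\Pi\hat P_0\Pi$ as operators on $Q^\perp$. By (3) and Lemma 4.1, $\lambda_{\max}(P_0J)\le\nu_n/(1+\tau)<1$. Lemma 2.1 then gives $PJZ=Z$ and $P_0\preceq P\preceq J^{-1}$. Hence $\mu_s\le1$. Also $\operatorname{rank}(\Pi V)\ge m-j$.

The operator $JP$ is self-adjoint for the inner product $y^\top J^{-1}y'$, and it is the identity on $\operatorname{range}(JZ)$. The orthogonal complement of that range in this inner product is the invariant subspace

$$\mathcal N=\{y:\ Q^\top y=0,\ V^\top y=0\}.$$

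Let $y\in\mathcal N$ and $\hat y=A^{-1/2}y$. Then $\hat y\in\mathcal Y^\perp$ in configuration (I). Write $y=Jx$, so that $\hat y=HA^{1/2}x$. Then

$$y^\top J^{-1}y=x^\top Jx=\hat y^\top H^+\hat y,\qquad y^\top Py\ge y^\top\hat P_0y\ge\alpha_0\|\hat y\|^2 .$$

By Lemma 4.3(i), the Rayleigh quotient $y^\top Py/y^\top J^{-1}y$ is at least $\alpha_0/K_s$ on a subspace of $\mathcal N$ of codimension at most $s-j-1$. Since $\alpha_0/K_s<1$, at most $s-j-1$ eigenvalues of $JP$ lie below $\alpha_0/K_s$. Finally, (10) and $\tau\le1/20$ give (14). ∎

The lower bound uses the standard device of two inputs that the available data cannot distinguish.

**Theorem 5.2.** Let $m\ge2$, $\kappa_0\ge3$, $0<g\le1/2$, $\xi\ge2/g$ and $0<\tau\le g/(10m)$. There are SPD matrices $A,A'$ of order $m+2$ with the same eigenvalues, a vector $u$ and a matrix $V$ such that:

1. both matrices satisfy (A.1)–(A.3) with $j=1$, the given $\tau$, $g$, $\xi$, and $\zeta=\xi$;
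2. $\kappa(\hat P_0A)=\kappa(\hat P_0A')=\kappa_0$ when $\hat P_0$ is a positive multiple of $I$;
3. $Au=A'u$ and $AV=A'V$;
4. for every $P$ that is SPD on $u^\perp$, the corresponding Jacobians satisfy

$$\max\{\kappa(PJ),\kappa(PJ')\}\ge\frac{\kappa_0}{150}\Big(\frac1g+\frac{m\tau^2\xi}{g^2}\Big).\tag{15}$$

*Proof.* Put $d_1=1/(\xi-1)$, $d_2=g/(1-g)$ and $d_3=\kappa_0-1$. The hypotheses give

$$g\le d_2\le2g,\qquad d_1\le d_2/2,\qquad d_3\ge2d_2,\qquad d_3\ge2\kappa_0/3,\qquad 1/d_1\ge3\xi/4 .$$

Let $A$ have the eigenvalues

$$\lambda_1=1,\qquad\lambda_2=\dots=\lambda_m=1+d_1,\qquad\lambda_{m+1}=1+d_2,\qquad\lambda_{m+2}=1+d_3,$$

and take $u=\tilde v_1=v_1$. This realizes the prescribed $\kappa_0$, $g$ and $\zeta=\xi$.

Set

$$t=\frac{\tau\sqrt m}2,\qquad p=\frac t{d_2-d_1},\qquad q=\frac t{d_3-d_1},\qquad c=\sqrt{1-p^2-q^2},\qquad b=\frac{p-q}c .$$

Then $t/(2g)\le p\le2t/g\le0.1$ and $0<q\le p/2$. Hence

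$$\frac{\tau\sqrt m}{8g}\le b\le0.11.\tag{16}$$

The unit vector $z=cv_2+pv_{m+1}+qv_{m+2}$ satisfies $(A-\lambda_2I)z=t(v_{m+1}+v_{m+2})$. Choose an orthonormal basis $\tilde v_2,\dots,\tilde v_m$ of $\operatorname{span}\{z,v_3,\dots,v_m\}$ with $z^\top\tilde v_s=(m-1)^{-1/2}$ for each $s\ge2$. Then $\|e_s\|=t\sqrt{2/(m-1)}\le\tau$, so (A.1)–(A.3) hold for $A$.

The vector $w=v_{m+1}-v_{m+2}-bv_2$ is orthogonal to the columns of $V$ and of $AV$. Define

$$U=I-\frac{2ww^\top}{2+b^2},\qquad A'=UAU .$$

The reflection $U$ fixes those columns. Therefore $A'V=AV$, and properties 1–3 follow.

On $u^\perp$ we have $J=A-I$ and $J'=UJU\succeq d_3\,yy^\top$, where

$$y=Uv_{m+2}=v_{m+2}+\frac{2w}{2+b^2}.$$

Take $x=J^{-1}y$. Keeping the components of $y$ along $v_2$ and $v_{m+1}$, and using (16), we obtain

$$\rho:=\frac{x^\top J'x}{x^\top Jx}\ge d_3\,y^\top J^{-1}y\ge\frac{4d_3}{(2+b^2)^2}\Big(\frac1{d_2}+\frac{b^2}{d_1}\Big)\ge0.65\,\kappa_0\Big(\frac1{2g}+\frac{3m\tau^2\xi}{256\,g^2}\Big).$$

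This exceeds the right-hand side of (15). Since $U^2=I$, the vector $x'=Ux$ satisfies $x'^\top Jx'=\rho\,x'^\top J'x'$.

Let $\mu_\pm$ and $\mu'_\pm$ be the extreme eigenvalues of $PJ$ and $PJ'$ on $u^\perp$. Then $\mu_-P^{-1}\preceq J\preceq\mu_+P^{-1}$, and likewise for $J'$. Testing with $x$ gives $\rho\le\mu'_+/\mu_-$. Testing with $x'$ gives $\rho\le\mu_+/\mu'_-$. Hence $\rho^2\le\kappa(PJ)\,\kappa(PJ')$, which proves (15). ∎

**Remark 5.1.** A rule that constructs $P$ from $\hat P_0$, $Q$, $AQ$, $V$, $AV$ and the exact eigenvalues returns the same $P$ for $A$ and $A'$. This includes the tuned and generalized tuned preconditioners of [1, 4] whenever they are SPD. Hence, in the parameter range of Theorem 5.2 and over iterates with $\zeta\le2\xi$, the best worst-case condition number of such rules is

$$\Theta\Big(\kappa_0\Big(\frac1g+\frac{m\tau^2\xi}{g^2}\Big)\Big),$$

with absolute constants. Within that range, the tolerance $\tau=O(\sqrt{g/(m\xi)})$ is sufficient, and in the worst case necessary, for a condition number $O(\kappa_0/g)$. The lower bound does not cover rules that use further products with $A$, such as BFGS updates from earlier Newton steps.

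## 6. ALGORITHMIC ISSUES

1. *Cost.* The preconditioner of Theorem 5.1 changes with $u$. It needs no new product with $A$, because $J\Pi V=\Pi(AV-\theta V)-r(u^\top V)$. Suppose the images under $\hat P_0$ of $V$, $AV$ and $v_1,\dots,v_{j-1}$ are stored. Each rebuild then requires $\hat P_0u$, $\hat P_0r$ and $O(nm^2)$ operations.

2. *Scaling.* An upper estimate of $\lambda_{\max}(\hat P_0A)$ suffices. Overestimating it by some factor divides $\alpha_0$, and multiplies (14), by that factor.

3. *Rounding.* The matrix $\Pi V$ can be nearly rank deficient, so the basis $Z$ must be computed with care. Rounding errors are not analysed here, and no timings are claimed.

## 7. CONCLUSIONS

The residual estimate of [1] holds without the inverse gap $\xi$, and the constant in (8) is asymptotically optimal. Under (A.3) and the hypotheses of Theorem 4.1, the predicted values $\gamma_s$ below an explicit threshold approximate the smallest positive eigenvalues to second order in $\tau$. Under (A.3), tuning a scaled preconditioner to the Jacobian reduces the dependence on the gap, near convergence, to the product $\tau^2\xi$. In the range of Theorem 5.2, no SPD preconditioner built from the same data improves on this worst-case bound by more than an absolute factor. The effect of errors in the previously computed eigenvectors remains to be studied.
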